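Claude

*Autonomous unpublished manuscript*

Technical Note

# Sorting the initial weights: a short proof of the linear mistake bound for additive algorithms

**Abstract**

We give a short proof of the theorem of Kivinen, Warmuth and Auer that, for $N=2^d+k-1$ variables, every additive algorithm makes at least $(N+k-1)/2$ mistakes in the worst case on monotone disjunctions of at most $k$ literals. The initial weight vector and the thresholds are arbitrary. The original proof fixes the candidate instances and then searches for a target that disagrees with the initial weights sufficiently often. Our adversary sorts the initial weights and makes the lightest variable relevant. A single alternating sum then replaces the search and the counting, and the algorithm errs at every trial.

*Keywords:* Additive algorithms; Perceptron algorithm; Mistake bounds; Monotone disjunctions; Hadamard matrices

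## 1. Introduction

This note concerns on-line learning with linear classifiers when only $k$ of the $N$ input variables matter. An algorithm is *additive* if it moves away from its initial weight vector only along linear combinations of the instances it has seen. The standard example is the Perceptron algorithm [6]. Littlestone's Winnow [5] is not additive, and it learns monotone $k$-literal disjunctions with $O(k\log N)$ mistakes. Kivinen, Warmuth and Auer [4, Theorem 12] showed that additive algorithms cannot match this for small $k$: when $N=2^d+k-1$, each of them can be made to err $(N+k-1)/2$ times.

The difficulty in their theorem is the initial weight vector, which may already represent the target the adversary had in mind. The proof in [4] first builds pairs of candidate instances from a Hadamard matrix, without regard to the initial weights. It records in a sign vector which member of each pair these weights prefer. It then uses a covering property of the matrix (Proposition 5 of [4], stated there without proof) to find a column that differs from this sign vector in at least half of its positions. That column determines the target. Finally, it shows that a mistake can be forced at each position where the two differ, in either direction.

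We choose the target first and fit the instances to it. The relevant variable is the one with the smallest initial weight. We pair it with the heaviest variable, and pair the others with their neighbors in sorted order. An instance that contains the lightest variable and one member of every other pair can never outweigh its complement. Hence the initial weights are of no help at *any* trial. The sign vector, the covering property, the two directions of disagreement and the count of useful trials all drop out of the proof.

Three ideas are retained from [4]: obtaining complementary instances from orthogonal sign vectors, choosing between the two after seeing the threshold, and ending with $k-1$ unit vectors. Pairing neighbors in a sorted list is a familiar device in number partitioning; see Karmarkar and Karp [3]. What we add is its use, with the two extremes paired together, to neutralize the initial weights.

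We know of no earlier simplification of the proof in [4]. Later lower bounds address related problems. Warmuth and Vishwanathan [9] and Dereziński and Warmuth [1] bound the average loss of kernel methods. Warmuth, Kotłowski and Amid [8] and Ghosh et al. [2] treat rotation invariant algorithms. Where arbitrary initial weights are allowed in [8], the loss is averaged over several targets.

Section 2 fixes the model, and Section 3 contains the whole proof. Section 4, which the proof does not need, examines its two ingredients. Section 5 discusses other values of $N$.

## 2. The prediction model and algorithms

### 2.1. The basic setting

We use the model of [4]. At the start of trial $t$, a deterministic learner commits to a weight vector $\boldsymbol w_t\in\mathbb R^N$ and a threshold $\theta_t\in\mathbb R$. The adversary then picks an instance $\boldsymbol x_t\in\{0,1\}^N$ and an outcome $y_t\in\{0,1\}$. The prediction is 1 if $\boldsymbol w_t\cdot\boldsymbol x_t\ge\theta_t$ and 0 otherwise. A prediction other than $y_t$ is a *mistake*.

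We write $X_i$ for the $i$th input variable. A monotone disjunction is a *target* of the trial sequence if its value on $\boldsymbol x_t$ is $y_t$ for every $t$. The all-ones vector is $\mathbf 1$, and the $i$th unit vector is $\boldsymbol e_i$.

### 2.2. Additive algorithms

**Definition 1** ([4]). An algorithm is *additive* if it has a fixed initial weight vector $\boldsymbol w_1$ and, at every trial $t$,

$$\boldsymbol w_t-\boldsymbol w_1\in\operatorname{span}\{\boldsymbol x_1,\dots,\boldsymbol x_{t-1}\}.$$

The thresholds are unrestricted and may change from trial to trial.

## 3. Lower bounds for additive algorithms

We need a supply of orthogonal sign vectors, which Sylvester's doubling construction [7] provides.

**Definition 2.** For $m$ a power of two, the *Hadamard matrix* $H_m$ is given by

$$H_1=(1),\qquad H_{2m}=\begin{pmatrix}H_m&H_m\\ H_m&-H_m\end{pmatrix}.$$

By induction, the rows of $H_m$ are mutually orthogonal, each begins with 1, and the first is $\mathbf 1$.

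The adversary's aim is to have, at each trial, a positive instance that weighs no more than some negative instance. No threshold is then correct on both.

**Theorem 3.** *Let $d$ and $k$ be positive integers and $N=2^d+k-1$. For every additive algorithm there is a sequence of $(N+k-1)/2$ trials, whose target is a monotone disjunction of at most $k$ literals, in which every prediction is a mistake.*

**Proof.** Let $n=2^d$ and $m=n/2$. In the first $m$ trials the last $k-1$ variables are set to 0, and we omit these coordinates from all vectors. Number the other variables so that their initial weights satisfy $a_1\le\dots\le a_n$. From the $t$th row $\boldsymbol h_t=(1,h_{t,2},\dots,h_{t,m})$ of $H_m$, form

$$\boldsymbol v_t=(1,\;\;h_{t,2},-h_{t,2},\;\;\dots,\;\;h_{t,m},-h_{t,m},\;\;-1)\in\{-1,1\}^n.$$

Then $\mathbf 1\cdot\boldsymbol v_t=0$, and $\boldsymbol v_s\cdot\boldsymbol v_t=2\,\boldsymbol h_s\cdot\boldsymbol h_t=0$ for $s\ne t$. Since the weights are sorted,

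$$
\begin{aligned}
\boldsymbol w_1\cdot\boldsymbol v_t
&\le a_1+(a_3-a_2)+\dots+(a_{n-1}-a_{n-2})-a_n\\
&=(a_1-a_2)+(a_3-a_4)+\dots+(a_{n-1}-a_n)\;\le\;0.
\end{aligned}\tag{1}
$$

At trial $t\le m$ the adversary presents either $\boldsymbol p_t=(\mathbf 1+\boldsymbol v_t)/2$ with outcome 1, or $\boldsymbol q_t=(\mathbf 1-\boldsymbol v_t)/2$ with outcome 0. In both cases the outcome is the value of $X_1$. Every earlier instance $(\mathbf 1\pm\boldsymbol v_s)/2$ is orthogonal to $\boldsymbol v_t$, so additivity gives

$$\boldsymbol w_t\cdot\boldsymbol p_t-\boldsymbol w_t\cdot\boldsymbol q_t=\boldsymbol w_t\cdot\boldsymbol v_t=\boldsymbol w_1\cdot\boldsymbol v_t\le0.\tag{2}$$

Hence the algorithm predicts 0 on $\boldsymbol p_t$ or predicts 1 on $\boldsymbol q_t$. The adversary presents an instance on which it is wrong.

The remaining $k-1$ instances are $\boldsymbol e_{n+1},\dots,\boldsymbol e_N$, each with the outcome opposite to the prediction. The disjunction of $X_1$ and those $X_i$, $i>n$, for which $\boldsymbol e_i$ received outcome 1 has at most $k$ literals and agrees with all outcomes. All $m+k-1=(N+k-1)/2$ predictions are mistakes. $\square$

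As an example, let $n=8$ and write each instance as the set of variables that have value 1.

| $t$ | $\boldsymbol p_t$ | $\boldsymbol q_t$ |
|---|---|---|
| 1 | $\{1,2,4,6\}$ | $\{3,5,7,8\}$ |
| 2 | $\{1,3,4,7\}$ | $\{2,5,6,8\}$ |
| 3 | $\{1,2,5,7\}$ | $\{3,4,6,8\}$ |
| 4 | $\{1,3,5,6\}$ | $\{2,4,7,8\}$ |

In each row, the left set is initially no heavier than the right one, element by element. Any set from another row meets both of them in two elements, so updates along it do not affect the comparison.

For zero initial weights no pairing is needed, and the argument reduces to that of [4, Theorem 11]. We record it for completeness.

**Theorem 4.** *If $\boldsymbol w_1=\mathbf 0$ in Theorem 3, the adversary can force $N$ mistakes.*

**Proof.** Play the first phase for $n$ trials, with the rows of $H_n$ as $\boldsymbol v_1,\dots,\boldsymbol v_n$. For $s<t$, the vector $\boldsymbol v_t$ is orthogonal to $\boldsymbol v_s$ and to $\boldsymbol v_1=\mathbf 1$. Since $\boldsymbol w_1\cdot\boldsymbol v_t=0$, relation (2) holds at all $n$ trials. The second phase adds $k-1$ mistakes as before. $\square$

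## 4. The roles of order and orthogonality

Our adversary uses the initial weights only through their order. The bound therefore survives even if the learner may replace its initial vector at every trial, as long as it keeps that order.

**Corollary 5.** *The conclusion of Theorem 3 holds for every algorithm with $\boldsymbol w_t-\boldsymbol b_t\in\operatorname{span}\{\boldsymbol x_1,\dots,\boldsymbol x_{t-1}\}$ for all $t$, where $\boldsymbol b_t$ may depend on the earlier trials and satisfies $b_{t,1}\le\dots\le b_{t,N}$.*

**Proof.** Replace $\boldsymbol w_1$ by $\boldsymbol b_t$ in (1) and (2). $\square$

One may ask whether the Hadamard matrix could also be dropped, for instance in favor of sparse instances. The next observation, a variant of the usual Perceptron convergence argument, limits what is possible.

**Proposition 6.** *There is an additive algorithm with the following property. If it makes $M\ge1$ mistakes on a sequence whose target is a single variable, then the instances on which it errs span a parallelepiped of $M$-dimensional volume at least $(M/4)^{M/2}$.*

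**Proof.** Let $V_t$ be the span of the instances misclassified before trial $t$. The algorithm sets $\theta_t=1/2$. It takes for $\boldsymbol w_t$ the unique vector in $V_t$ whose dot product with each of these instances equals the outcome, or $\mathbf 0$ if there is no such vector.

If the target is $X_i$, then $\boldsymbol w_t$ is the orthogonal projection of $\boldsymbol e_i$ onto $V_t$. Thus $y_t-\boldsymbol w_t\cdot\boldsymbol x_t=\boldsymbol e_i\cdot\boldsymbol r_t$, where $\boldsymbol r_t$ is the component of $\boldsymbol x_t$ orthogonal to $V_t$. Let $T$ be the set of trials with a mistake. The vectors $\boldsymbol r_t$, $t\in T$, are mutually orthogonal and satisfy $|\boldsymbol e_i\cdot\boldsymbol r_t|\ge1/2$. By Bessel's inequality,

$$\sum_{t\in T}\frac1{4\|\boldsymbol r_t\|^2}\le\sum_{t\in T}\frac{(\boldsymbol e_i\cdot\boldsymbol r_t)^2}{\|\boldsymbol r_t\|^2}\le1.$$

The inequality of arithmetic and geometric means now shows that the volume $\prod_{t\in T}\|\boldsymbol r_t\|$ is at least $(M/4)^{M/2}$. $\square$

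Any adversary that achieves the bound of Theorem 3 for $k=1$ must therefore produce $M\ge N/2$ binary vectors of volume at least $(N/8)^{M/2}$. No $M$ binary vectors have volume above $N^{M/2}$. So the instances must be dense and orthogonal enough to attain the largest possible volume, up to a constant factor per vector.

## 5. Discussion and open problems

We have obtained the lower bound of [4], with the same constant and for the same values of $N$ and $k$, from orthogonality and inequality (1). The relevant variable of the first phase is explicit, and every trial is a mistake.

The proof applies unchanged whenever $N-k+1=2m$ and a Hadamard matrix of order $m$ exists, since its rows can be negated so that each begins with 1. For arbitrary $k<N$, one can take the largest $2^d\le N-k+1$ and set the surplus variables to 0. This forces more than $(N-k+1)/4+k-1$ mistakes.

The introduction of [4] quotes the bound $(N+k-1)/2$ without a condition on $N$, but neither the theorem proved there nor ours covers every dimension. It would be interesting to have an equally short argument that does. We also do not know whether a well-chosen initial vector can really save a constant fraction of the $N$ mistakes in Theorem 4 when $k$ is fixed and $N$ is large.
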